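# Size versus overlap for sums of local ReLU networks in Korobov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many small ReLU subnetworks, each supported on an axis-parallel box, are needed to approximate Korobov functions to accuracy $\epsilon$ when only $k$ of them may be active at a typical input. In fixed dimension $d$, with subnetworks of polylogarithmic size, the answer is $\epsilon^{-\alpha_d(k)/2}$ up to powers of $k$ and $|\log\epsilon|$. The exponent $\alpha_d(k)$ solves a covering problem and is of order $1+d/\log 2k$. Among such networks, the sparse grid network of Montanelli and Du has the least possible overlap for its size, up to a power of $\log|\log\epsilon|$. We also prove lower bounds for arbitrary gates fixed in advance, and for top-$k$ gates with affine scores.

## 1. Introduction

Many large neural networks evaluate only a small part of themselves on each input [13]. In their simplest form, such *mixtures of experts* are functions

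$$\Phi(x)=\sum_{i=1}^M g_i(x)S_i(x),\qquad x\in\Omega=[0,1]^d,\tag{1.1}$$

where the $g_i$ are *gates* and the *subnetworks* $S_i$ are ReLU networks with at most $s$ units each. A subnetwork is *active* at $x$ if $g_i(x)\ne0$. We say that $\Phi$ has *overlap* $k$ if at most $k$ subnetworks are active at each point of a set of measure at least $1/2$. Roughly, $M$ is the cost of storing $\Phi$ and $k$ is the cost of evaluating it. We call $\Phi$ a *box network* if the gates are indicator functions of axis-parallel boxes. Any sum of ReLU networks that vanish outside such boxes is of this type.

An important example is the network of Montanelli and Du [11] for the Korobov space $X^{2,\infty}(\Omega)$. It has one subnetwork for each hat function of a *sparse grid* [5], and that subnetwork vanishes wherever the hat function does. Writing $\lambda=|\log_2\epsilon|$, it reaches accuracy $\epsilon$ with

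$$M=\mathcal O\big(\epsilon^{-\frac12}\lambda^{\frac32(d-1)}\big),\qquad s=\mathcal O(\lambda),\qquad k=\mathcal O(\lambda^{d-1}).\tag{1.2}$$

A full grid has bounded overlap but needs about $\epsilon^{-d/2}$ subnetworks. Sparse grids therefore lessen the curse of dimensionality in $M$ at the price of a large $k$. We ask whether this price has to be paid.

The total size in (1.2) has been studied closely. Suzuki [14] extended the estimate to mixed Besov spaces. Blanchard and Bennouna [3] showed that two hidden layers suffice, and that the exponent $1/2$ cannot be lowered if the weights depend continuously on the function. Without continuity, networks of width $W$ and depth $D$ reach the error $(WD)^{-4}$, which is optimal up to logarithms [16, 17]. These results count all the units and do not restrict the active ones. For gated networks, Baykal et al. [1] approximate Lipschitz functions with a single active subnetwork. Boix-Adserà and Rigollet [4] separate mixtures with different values of $k$, in a dimension that grows with $M$. We know of no earlier lower bound relating $M$ and $k$ for Korobov spaces.

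We will show that, for box networks with subnetworks of polylogarithmic size, the optimal number of subnetworks is

$$M=\epsilon^{-\alpha_d(k)/2}\quad\text{up to powers of $k$ and $\lambda$}.\tag{1.3}$$

Here $\alpha_d(k)$ is defined by covering a simplex with $k$ boxes. It satisfies

$$\alpha_d(1)=d,\qquad \alpha_2(k)=1+\frac1k,\qquad \alpha_d(k)\asymp 1+\frac{d}{\log_2 2k},$$

with absolute constants in the last relation. The lower bound in (1.3) allows subnetworks of any depth, unbounded real weights, and boxes adapted to the function.

Two consequences follow for these networks. First, the exponent of $1/\epsilon$ stays bounded as $d$ grows only if $k$ is exponential in $d$. Second, the least overlap compatible with $M\le\epsilon^{-1/2}\lambda^{\mathcal O(1)}$ is of order $(\lambda/\log\lambda)^{d-1}$. The overlap in (1.2) can thus be divided by $(\log\lambda)^{d-1}$, and by no more. Table 1 lists these results together with our bounds for two other kinds of gates.

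**Table 1.** *Results for the unit ball of $X^{2,\infty}(\Omega)$, with $d\ge2$ fixed, $\epsilon\to0$ and $s=\lambda^{\mathcal O(1)}$. In the last two rows, at most $k$ subnetworks are active at every point. The second row is sharp for $d=2$.*

| Gates | Least $M$ for fixed $k$ | Least $k$ for $M\le\epsilon^{-1/2}\lambda^{\mathcal O(1)}$ | Theorem |
|---|---|---|---|
| Boxes, adapted to $f$ | $\epsilon^{-\alpha_d(k)/2+o(1)}$ | $\asymp(\lambda/\log\lambda)^{d-1}$ | 1, 2 |
| Arbitrary, independent of $f$ | $\ge\epsilon^{-\frac12(1+\frac{d-1}{k})+o(1)}$ | $\gtrsim\lambda/\log\lambda$ | 3 |
| Top-$k$ with affine scores, adapted to $f$ | $\epsilon^{-d/2+o(1)}$ | at least a power of $1/\epsilon$ | 4 |

The closest earlier results concern range searching. Chazelle [6] proved that dominance sums over $n$ points, with $m$ stored sums, require of order at least $(\log n/\log(2m/n))^{d-1}$ additions per query. His model forbids subtraction, whereas our subnetworks may cancel one another, so we use a different argument. Our upper bound merges levels of a sparse grid into anisotropic full grids, in the spirit of the data structures of Bentley and Maurer [2] and of the combination technique [9]. The proof of Theorem 3 adapts an idea from Pătraşcu's lower bound for planar range counting [12].

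Section 2 sets up the spaces and the networks. We treat box networks in Section 3 and other gates in Section 4.

## 2. Korobov spaces and gated networks

Throughout, $d\ge2$ and $k,s,M\ge1$ are integers, $0<\epsilon\le1/2$, and $\lambda=|\log_2\epsilon|$. The letter $C$ denotes constants that depend only on $d$ and may change from line to line. Inequalities between vectors hold entry by entry. We write $|E|$ for Lebesgue measure and $\#E$ for cardinality. A *box* is a product of $d$ subintervals of $[0,1]$, with or without their endpoints. Accuracy $\epsilon$ means an error of at most $\epsilon$ at every point of $\Omega$.

### 2.1. Korobov spaces

The space $X^{2,\infty}(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and have bounded weak derivatives of order up to two in each variable. Its unit ball is

$$\mathcal K=\big\{f\in X^{2,\infty}(\Omega):\ |f|_{\mathbf 2,\infty}=\|\partial_1^2\cdots\partial_d^2f\|_\infty\le1\big\}.$$

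Every $f\in\mathcal K$ has a hierarchical expansion [5, Sect. 3]

$$f=\sum_{l\in\mathbb N^d}f_l,\qquad \|f_l\|_\infty\le2^{-d}4^{-|l|_1},\tag{2.1}$$

where $\mathbb N=\{1,2,\dots\}$ and $f_l$ is continuous and piecewise multilinear on the grid with mesh widths $2^{-l_1},\dots,2^{-l_d}$. In particular, $\|f\|_\infty\le\sum_l\|f_l\|_\infty\le1$.

Our hard functions are sums of bumps. Let $\psi(t)=t^2(1-t)^2$ on $[0,1]$, extended by zero. Then $\psi\in C^1(\mathbb R)$ and $|\psi''|\le2$. For a box $R$ with lower corner $c$ and side lengths $h_j>0$, we set

$$\psi_R(x)=\prod_{j=1}^d\psi\Big(\frac{x_j-c_j}{h_j}\Big),\qquad\text{so that}\qquad|\psi_R|_{\mathbf 2,\infty}\le2^d|R|^{-2}.\tag{2.2}$$

### 2.2. Subnetworks

A ReLU network of *size* $s$ is a sequence of $s$ units. Each unit applies $\sigma(t)=\max(0,t)$ to an affine function of the inputs and of all earlier units. The output is an affine function of the inputs and of all the units. Such a network has at most $Cs^2$ weights, biases included. As in [11], we multiply with Yarotsky's network.

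**Proposition 1 [18, Prop. 3].** *For $0<\delta<1$, there is a ReLU network of size $\mathcal O(\log(2/\delta))$ that computes $xy$ on $[-2,2]^2$ with error at most $\delta$ and returns $0$ whenever $xy=0$.*

Applying it $2d-1$ times, we can multiply $2d$ numbers in $[0,1]$ with error $\delta$ and size $C\log(2/\delta)$. The result is $0$ if any factor is.

The lower bounds use Warren's theorem [15], in the form given in [8]: $q$ polynomials of degree at most $D\ge1$ in $W$ real variables take at most $(8eDq)^W$ sign vectors in $\{-1,0,1\}^q$. The following consequence is a standard application of the method of [8]. We set

$$\Gamma=C_0ks^3\lambda,$$

with a sufficiently large $C_0=C_0(d)\ge1$.

**Proposition 2.** *Let $P\subset\Omega$ have at most $1/\epsilon$ points, and let $g_1,\dots,g_r$ be real functions on $P$, at most $k$ of which are nonzero at each point. There is a set $Y\subset\mathbb R^P$ with $\#Y\le2^{r\Gamma}$ and the following property. For every $\Phi=\sum_{i=1}^rg_iS_i$ with subnetworks of size at most $s$, some $y\in Y$ satisfies $|\Phi(x)-y_x|\le\epsilon$ at all $x\in P$ where $|\Phi(x)|\le2$.*

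*Proof.* We treat the $W\le Crs^2$ weights as variables. Fix $x\in P$ and assign a state, on or off, to each of the at most $ks$ units of the subnetworks active at $x$. The arguments of these units become polynomials of degree at most $s+1$ in the weights. So do the numbers $\Phi(x)-\theta$ for the thresholds $\theta\in\epsilon\mathbb Z\cap[-3,3]$.

Over all points and all states, we obtain $q\le\epsilon^{-1}2^{ks}(ks+7/\epsilon)$ polynomials. Their signs determine the true states, one unit after another, and then the position of each $\Phi(x)$ among the thresholds. One vector $y$ for each sign vector therefore suffices, and

$$\log_2\#Y\le W\log_2\big(8e(s+1)q\big)\le Crs^2(ks+\lambda)\le r\Gamma.\qquad\blacksquare$$

### 2.3. Covering the simplex

After rescaling, the levels $l$ of a sparse grid fill the simplex $\Delta=\{v\ge0:|v|_1\le1\}$, while those of a full grid fill a box $\{0\le v\le u\}$. We say that vectors $u^1,\dots,u^k\ge0$ *cover* $\Delta$ if every $v\in\Delta$ satisfies $v\le u^i$ for some $i$. We define

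$$\alpha_d(k)=\min\Big\{\max_{1\le i\le k}|u^i|_1:\ u^1,\dots,u^k\text{ cover }\Delta\Big\}.\tag{2.3}$$

The minimum exists by compactness. The vertices of $\Delta$ show that $1\le\alpha_d(k)\le\alpha_d(1)=d$. The next estimates are proved in Appendix A.

**Proposition 3.** *For all $d\ge2$ and $k\ge1$,*

$$k^{-\frac1{d-1}}\le\alpha_d(k)-1\le\frac{d-1}{\lfloor k^{1/(d-1)}\rfloor}\tag{2.4}$$

*and*

$$\frac{d}{2\log_22k}\le\alpha_d(k)\le2+\frac{6d}{\log_22k}.\tag{2.5}$$

*In particular, $\alpha_2(k)=1+1/k$.*

## 3. Bounds for box networks

In this section we write $\alpha=\alpha_d(k)$. We first turn a cover of $\Delta$ into a network. We then show that the converse is forced: for a suitable $f$, the shapes of the boxes active at a typical point must cover $\Delta$.

### 3.1. Merging the levels of a sparse grid

**Theorem 1.** *For every $f\in\mathcal K$ and $\eta>0$, there is a sum of*

$$M\le Ck\big(\epsilon^{-1}\lambda^{d-1}\big)^{\alpha_d(k)/2}$$

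*ReLU networks of size at most $C\lambda$, each vanishing on $\Omega$ outside a box, that approximates $f$ with accuracy $\epsilon$. Every point lies in at most $2^dk$ of the boxes, and every point outside a set of measure $\eta$ lies in at most $k$. Only the output weights depend on $f$.*

*Proof.* By (2.1), the terms with $|l|_1>L$ sum to at most $C4^{-L}L^{d-1}$. This is at most $\epsilon/2$ for some $L\ge1$ with $2^L\le C(\epsilon^{-1}\lambda^{d-1})^{1/2}$.

Take an optimal cover and put $w^i=\lceil Lu^i\rceil$, so that $|w^i|_1\le\alpha L+d$. Assign each $l$ with $|l|_1\le L$ to one index $i$ with $l\le w^i$, and let $F_i$ be the sum of the $f_l$ assigned to $i$. Then

$$\Big\|f-\sum_{i=1}^kF_i\Big\|_\infty\le\frac\epsilon2,\qquad\sum_{i=1}^k\|F_i\|_\infty\le1.$$

Each $F_i$ is continuous and piecewise multilinear on the full grid with mesh widths $2^{-w^i_j}$. The $k$ grids have at most $k2^{\alpha L+d}$ cells in total, and we use one subnetwork for each cell.

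On grid $i$, take a partition of unity $\tau_R(x)=\prod_j\tau_{R,j}(x_j)$ indexed by the cells $R$. The factors are trapezoids with narrow ramps centered at the interior grid points. The set $\{\tau_R>0\}$ is a box. A point lies in at most $2^d$ of these boxes, and in exactly one if it avoids the ramps. We make the ramps so narrow that, over all grids, they occupy measure at most $\eta$.

Expanding $F_i$ in the nodal basis, we write $\tau_RF_i$ as a combination of at most $4^d$ products of $d$ trapezoids and $d$ hat functions. The coefficients are values of $F_i$, and each factor is a ReLU network of size at most four. We compute the products with error $\delta=8^{-d}\epsilon/2$ using Proposition 1. This gives a subnetwork of size at most $C\lambda$ that vanishes where $\tau_R$ does. The additional error at any point is at most $\sum_i2^d4^d\|F_i\|_\infty\delta\le\epsilon/2$. $\blacksquare$

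For $k\asymp\lambda^{d-1}$, (2.4) gives $\alpha=1+\mathcal O(1/\lambda)$, and we recover (1.2). If discontinuous gates are acceptable, we can omit the trapezoids and use as gates the indicators of the cells, made disjoint. Exactly $k$ subnetworks are then active at every point.

### 3.2. A function that is hard at every level

Given $f$, we call a point $x$ *good* for $\Phi$ if at most $k$ subnetworks are active at $x$ and $|f(x)-\Phi(x)|\le\epsilon$. Set

$$m=\lceil80dk\Gamma\lambda^{d-1}\rceil,\qquad r=2dkm^{d-1},$$

and let $L$ be the largest integer such that

$$2\cdot8^dm^{4d+1}\lambda^{d-1}4^L\epsilon\le1.\tag{3.1}$$

By maximality,

$$2^L\ge\epsilon^{-1/2}(2ks\lambda)^{-C}.\tag{3.2}$$

In this subsection we assume $L\ge1$. Then $m^d\le1/\epsilon$ and $L+1\le\lambda$, so the set

$$\Lambda=\{v\in\mathbb Z^d:\ v\ge0,\ |v|_1=L\}$$

has at most $\lambda^{d-1}$ elements.

For $v\in\Lambda$, we divide $\Omega$ into *blocks* with side lengths $2^{-v_j}$. We then divide each block into $m^d$ *cells* by cutting every side into $m$ equal parts. For $x$ in the interior of a cell, let $P_v(x)$ consist of the $m^d$ points of the block of $x$ that have the same relative position in their cells as $x$. This is a small tensor grid with $m$ points in each direction.

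Let $Z_v(x)$ be the largest number of points of $P_v(x)$ that are good for a single box network with at most $r$ subnetworks of size at most $s$.

**Proposition 4.** *There is $f\in\mathcal K$ such that*

$$\sum_{v\in\Lambda}\int_\Omega m^{-d}Z_v(x)\,dx\le\frac18.$$

*Proof.* Consider the random function

$$f=a\sum_{v\in\Lambda}\ \sum_{R\text{ a cell of }v}\xi_R\psi_R,\qquad a=\big(2^d\lambda^{d-1}4^Lm^{2d}\big)^{-1},$$

where the $\xi_R$ are independent and uniform on $[-1,1]$. The cells of one level have disjoint interiors and volume $2^{-L}m^{-d}$. Hence $f\in\mathcal K$ by (2.2). The quantity $Z_v$ is a semialgebraic function of $(x,\xi)$, so it is measurable.

Fix $v$, and fix $x$ whose relative position in its cell lies in $[1/m,1-1/m]^d$. The other points $x$ have measure at most $2d/m$. At each point of $P=P_v(x)$, the bump of the corresponding cell is at least $(4m^2)^{-d}$. Conditionally on the coefficients of the other levels, the values $f(z)$, $z\in P$, are therefore independent and uniform on intervals of length at least $2a(4m^2)^{-d}$. By (3.1), each lies within $2\epsilon$ of a given number with probability at most $1/m$. For any fixed $y\in\mathbb R^P$, the count $N_y=\#\{z\in P:|f(z)-y_z|\le2\epsilon\}$ thus satisfies

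$$\mathbb E\,2^{N_y}\le(1+1/m)^{m^d}\le4^{m^{d-1}}.$$

A box can meet $P$ in at most $m^{2d}\le2^{2\Gamma}$ different sets, the empty set included. For each choice of $r$ such sets, we apply Proposition 2 to the points that lie in at most $k$ of them, and extend the resulting vectors to $P$ by zero. Altogether we obtain a set $Y$ of at most $2^{3r\Gamma}$ vectors that does not depend on $f$. Since $|\Phi|\le2$ at good points, we have $Z_v(x)\le\max_{y\in Y}N_y$. Jensen's inequality gives

$$\mathbb E\,Z_v(x)\le\log_2\sum_{y\in Y}\mathbb E\,2^{N_y}\le3r\Gamma+2m^{d-1}\le8dk\Gamma m^{d-1}.$$

Using $Z_v\le m^d$ at the excluded points, we get

$$\mathbb E\int_\Omega m^{-d}Z_v(x)\,dx\le\frac{8dk\Gamma+2d}{m}\le\frac1{8\lambda^{d-1}}.$$

We sum over $v$ and choose a realization that does not exceed the mean. $\blacksquare$

### 3.3. The lower bound

**Theorem 2.** *Given $d,k,s$ and $\epsilon$, there is $f\in\mathcal K$ with the following property. If a box network has $M$ subnetworks of size at most $s$ and its good points have measure at least $1/2$, then*

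$$M\ge\epsilon^{-\alpha_d(k)/2}(2ks\lambda)^{-C}.$$

*In particular, this holds for every such network that has overlap $k$ and approximates $f$ with accuracy $\epsilon$.*

*Proof.* By (3.2) and $\alpha\le d$, it suffices to prove $M\ge2^{\alpha L-d-3}$. This is trivial if $L\le0$. Otherwise, take $f$ from Proposition 4, let $\Phi$ be the network, and let $G$ be its set of good points.

Call a box *$v$-small* if its $j$th side has length at most $2^{-v_j}$ for every $j$. Let $U_v$ be the set of points of $G$ that lie in no $v$-small box of $\Phi$. We claim that

$$\#\big(U_v\cap P_v(x)\big)\le Z_v(x).\tag{3.3}$$

Let $B$ be a box of $\Phi$ that contains a point $z\in U_v\cap P_v(x)$. It is not $v$-small, so its $j$th side is longer than $2^{-v_j}$ for some $j$. Consider the $m$ points of $P_v(x)$ on the line through $z$ in direction $j$. Let $z'$ and $z''$ be the first and the last of them that belong to $U_v$. They are less than $2^{-v_j}$ apart and $z$ lies between them, so $B$ contains $z'$ or $z''$.

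The points $z'$ and $z''$ depend only on the line. They are good, so each lies in at most $k$ boxes. Since the grid has $dm^{d-1}$ lines, at most $2dkm^{d-1}=r$ boxes of $\Phi$ meet $U_v\cap P_v(x)$. If we delete all the other subnetworks, the points of $U_v\cap P_v(x)$ remain good. This proves (3.3).

The integral over $x$ of the left-hand side of (3.3) is $m^d|U_v|$. Proposition 4 therefore gives $\sum_v|U_v|\le1/8$. In addition, the boxes of volume less than $1/(8M)$ cover a set of measure at most $1/8$. Since $|G|\ge1/2$, some good point $x^*$ lies in none of these boxes and in no $U_v$.

At most $k$ boxes contain $x^*$. Write the side lengths of the $i$th one as $2^{-w^i_j}$, with real $w^i_j\ge0$. By the choice of $x^*$,

$$|w^i|_1\le\log_2(8M),$$

and every $v\in\Lambda$ satisfies $v\le w^i$ for some $i$.

Let $y\in\Delta$ and $\mathbf 1=(1,\dots,1)$. There is $v\in\Lambda$ with $\lfloor Ly\rfloor\le v$, and hence $Ly\le w^i+\mathbf 1$ for some $i$. The vectors $(w^i+\mathbf 1)/L$ thus cover $\Delta$, and (2.3) yields $\alpha L\le\log_2(8M)+d$. $\blacksquare$

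Theorems 1 and 2 together give (1.3). They hold uniformly in $k$, so we may let $k$ grow as $\epsilon\to0$.

**Corollary 1.** *Fix $d$ and $c>0$, and let $\epsilon$ be sufficiently small. Suppose that every $f\in\mathcal K$ is approximated with accuracy $\epsilon$ by a box network with overlap $k$, $M\le\epsilon^{-1/2}\lambda^c$ and $s\le\lambda^c$. Then*

$$k\ge c'(\lambda/\log_2\lambda)^{d-1}$$

*for some $c'=c'(c,d)>0$. Conversely, if $c$ is large enough in terms of $d$, such networks exist with $k=\lceil(\lambda/\log_2\lambda)^{d-1}\rceil$.*

*Proof.* We may assume $k\le\lambda^{d-1}$. Theorem 2 then gives $(\alpha-1)\lambda=\mathcal O(\log\lambda)$, and we apply the lower bound in (2.4). For the converse, the upper bound in (2.4) gives $\alpha-1\le2d(\log_2\lambda)/\lambda$. Hence $\epsilon^{-\alpha/2}\le\epsilon^{-1/2}\lambda^d$, and Theorem 1 applies. $\blacksquare$

## 4. Bounds for other gates

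### 4.1. Arbitrary gates fixed in advance

We now drop all geometric assumptions, so that the gates may, for example, have curved supports or be defined by hashing. We require instead that they do not depend on $f$, as is the case in [11]. Some restriction is needed, since one could otherwise take $g_1=f$ and $S_1=1$.

**Theorem 3.** *Let $g_1,\dots,g_M$ be real functions on $\Omega$, at most $k$ of which are nonzero at each point. Suppose that every $f\in\mathcal K$ is approximated with accuracy $\epsilon$ by a network (1.1) with these gates and with subnetworks of size at most $s$. Then, for fixed $d$ and $\epsilon\to0$:*

1. *If $k$ is fixed and $s=\epsilon^{-o(1)}$, then $M\ge\epsilon^{-\frac12(1+\frac{d-1}k)+o(1)}$.*
2. *If $M\le\epsilon^{-1/2}\lambda^c$ and $s\le\lambda^c$, then $k\ge c'\lambda/\log_2\lambda$ for some $c'=c'(c,d)>0$.*

For $d=2$, both bounds are attained by the networks described after Theorem 1. In the plane, no fixed gates give a better exponent than boxes.

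*Proof.* Following the idea of [12], we evaluate the network at many random points at once. We show that the set of active subnetworks reveals almost all the digits of these points.

Let $b\ge1$ be an integer, to be chosen with $b=o(\lambda)$, and put $m=2^b$. Let $n=m^T$ be the largest power of $m$ such that

$$128^{-d}(nm)^{-2}\ge3\epsilon.\tag{4.1}$$

Then $\log_2n=\lambda/2-\mathcal O(b)$, and $T\ge1$ for small $\epsilon$. We identify $a\in\{0,\dots,n-1\}^d$ with the grid point $\mathbf 1/4+a/(2n)$, and write each $a_j$ with $T$ digits in base $m$, the most significant first.

For $0\le i<n$, let $X_i$ be uniform among the grid points with $a_1=i$, independently for different $i$. Let $A$ be the set of indices of the gates that are nonzero at one or more of the $X_i$, so that $\#A\le kn$. Let $E$ be the set of grid points at which all nonzero gates have their indices in $A$. The set $E$ is determined by $A$ and contains every $X_i$.

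Fix $2\le j\le d$ and $0\le t<T$. A *block* is now the set of grid points that share the first $T-t$ digits of $a_1$ and the first $t$ digits of $a_j$. The next digit of $a_j$ splits it into $m$ *cells*. We claim that

$$E\text{ meets at most }4k\Gamma n\text{ cells}.\tag{4.2}$$

The cells form a two-dimensional array. Among those that meet $E$, keep the largest of the four parity classes, and choose one point of $E$ in each cell kept. Let $p$ be the number of these points, so that $p\le nm\le1/\epsilon$. Center at each point a box $R$ with side $\frac12m^{t-T}$ in direction $1$, side $\frac12m^{-t-1}$ in direction $j$, and side $\frac12$ in the other directions. These boxes are disjoint, lie in $\Omega$, and have volume $V=2^{-d}/(nm)$.

By (2.2), the $2^p$ functions $2^{-d}V^2\sum_R\pm\psi_R$ belong to $\mathcal K$. By (4.1), their values at the chosen points have modulus at least $3\epsilon$. Only gates with indices in $A$ are nonzero there. By Proposition 2, each of these functions is within $2\epsilon$, at the chosen points, of one of at most $2^{kn\Gamma}$ vectors, and that vector determines the signs. Hence $p\le kn\Gamma$, which proves (4.2).

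Let $h_i$ be the number of cells that meet $E$ in the block of $X_i$. Let $\mu_i$ be the number of points $X_{i'}$ in that block. By (4.2), $\sum_ih_i/\mu_i\le4k\Gamma n$. Also,

$$\mathbb E\,\mu_i=1+(m^t-1)m^{-t}\le2.$$

Writing $h_i=(h_i/\mu_i)\mu_i$ and applying Jensen's inequality to both factors, we get

$$\frac1n\sum_i\mathbb E\log_2h_i\le\gamma,\qquad\gamma=\log_2(8k\Gamma).\tag{4.3}$$

Let $H$ denote Shannon entropy in bits, and let $X=(X_i)_i$. Given $A$ and the first $t$ digits of the $j$th coordinate of $X_i$, the next digit has at most $h_i$ possible values. Summing over $i$, $j$ and $t$, the chain rule and (4.3) give

$$H(X\mid A)\le n(d-1)T\gamma.$$

On the other hand, $H(X)=n(d-1)Tb$. The set $A$ takes at most $\binom{M+kn}{kn}$ values, so $H(A)\le kn\log_2(e(1+M/n))$. From $H(X)\le H(A)+H(X\mid A)$, we obtain

$$(d-1)\Big(1-\frac\gamma b\Big)\log_2n\le k\log_2\Big(e\Big(1+\frac Mn\Big)\Big).\tag{4.4}$$

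In the first case, $\gamma=o(\lambda)$ and we take $b=\lceil\sqrt{\gamma\lambda}\rceil$. Then $n=\epsilon^{-1/2+o(1)}$, and (4.4) gives $M\ge n^{1+(d-1)/k-o(1)}$.

In the second case, we may assume $k\le\lambda$, so that $\gamma=\mathcal O(\log\lambda)$. We take $b=\lceil2\gamma\rceil$. The left-hand side of (4.4) is then at least $\lambda/8$, and the right-hand side is $\mathcal O(k\log\lambda)$. $\blacksquare$

### 4.2. Top-$k$ gates

A common choice of gates [13] uses affine *scores* $\ell_1,\dots,\ell_M$, with $M\ge k$. At each $x$, the indices are ranked by decreasing score, ties being broken by index. With $A(x)$ the set of the first $k$ indices, a *top-$k$ network* is

$$\Phi(x)=\frac{\sum_{i\in A(x)}e^{\ell_i(x)}S_i(x)}{\sum_{i\in A(x)}e^{\ell_i(x)}}.$$

When $k$ and $s$ are polylogarithmic, these networks do not lessen the curse of dimensionality, even if the scores are adapted to $f$. The proof is in Appendix B.

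**Theorem 4.** *Given $d,k,s$ and $\epsilon$, there is $f\in\mathcal K$ such that every top-$k$ network with affine scores and subnetworks of size at most $s$ that approximates $f$ with accuracy $\epsilon$ has*

$$M\ge\epsilon^{-d/2}(2ks\lambda)^{-C}.$$

The exponent $d/2$ is attained. Take the centers $c_i$ of a full grid with spacing of order $\epsilon^{1/2}$, each repeated $k$ times. The scores $2c_i\cdot x-|c_i|^2$ select nearest centers, and the affine Taylor polynomials of $f$ serve as subnetworks.

## 5. Discussion

We have found the exact exponent in the trade-off between the number of box-supported subnetworks and their overlap. Full grids and sparse grids are the two ends of this trade-off. In between, sums of $k$ anisotropic full grids are optimal up to powers of $ks\lambda$. Montanelli and Du suggested that adapting the architecture to $f$ should reduce the complexity. For box networks, adaptation can gain no more than such powers, since Theorem 1 uses a fixed architecture and Theorem 2 allows any.

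The results have three limitations. First, the lower bounds are informative only when $s$ is at most a small power of $1/\epsilon$. They do not apply to the large, fully active networks of [16, 17]. Second, the constants depend on $d$, so (2.5) describes the exponent as $\epsilon\to0$ in each dimension and not the cost at a fixed accuracy. Third, for $d\ge3$ and $k\ge2$ we have not shown that boxes are optimal among all fixed gates. We only place the best exponent between $\frac12(1+\frac{d-1}k)$ and $\frac12\alpha_d(k)$.

Closing this last gap may be difficult. Extending Corollary 1 to arbitrary gates would mean proving a superlogarithmic bound on the cost of a query, and bounds of that kind are a known obstacle for static data structures [7]. Gates with convex supports of arbitrary orientation are a natural next case.

## Appendix A. Proof of Proposition 3

Write $\alpha=\alpha_d(k)$ and let $F=\{v\ge0:|v|_1=1\}$. Covering $\Delta$ is equivalent to covering $F$.

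If $|u|_1\ge1$, the points of $F$ below $u$ lie in $u-(|u|_1-1)F$. If $|u|_1<1$, there are none. Comparing $(d-1)$-dimensional volumes gives $k(\alpha-1)^{d-1}\ge1$, which is the lower bound in (2.4).

For an integer $q\ge1$, consider the vectors

$$u=(a+\mathbf 1)/q,\qquad a\in\mathbb Z^d,\quad a\ge0,\quad|a|_1=q-1.\tag{A.1}$$

For $v\in F$, the integers $\max(\lceil qv_j\rceil-1,0)$ sum to less than $q$, so they lie below some such $a$. The vectors (A.1) therefore cover $F$. They have norm $1+(d-1)/q$, and their number is $\binom{q+d-2}{d-1}\le q^{d-1}$. Taking $q=\lfloor k^{1/(d-1)}\rfloor$ completes (2.4).

For the lower bound in (2.5), let $t=\lfloor\log_22k\rfloor$, so that $k<2^t$. We may assume $t\le d$, since $\alpha\ge1$. Consider the $\binom dt$ points of $F$ that have $t$ entries equal to $1/t$. A vector $u\ge0$ with $|u|_1\le\alpha$ has at most $\alpha t$ entries that are at least $1/t$. It thus lies above at most a fraction $(\alpha t/d)^t$ of these points. Hence $1\le k(\alpha t/d)^t\le(2\alpha t/d)^t$, and $\alpha\ge d/(2t)$.

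For the upper bound, let $g=1+\lfloor\log_4k\rfloor$. In dimension $g$, the construction (A.1) with $q=g$ gives a cover by $\binom{2g-2}{g-1}\le4^{g-1}\le k$ vectors of norm at most $2$. Split the $d$ coordinates into $g$ groups, possibly empty, of at most $\lceil d/g\rceil$ elements. Lift each vector to $\mathbb R^d$ by giving every coordinate the entry of its group. The group sums of a point of $\Delta$ form a point of the simplex in $\mathbb R^g$, so the lifted vectors cover $\Delta$. Therefore $\alpha\le2+2d/g$, and we conclude with $\log_22k\le3g$. $\blacksquare$

## Appendix B. Proof of Theorem 4

Let $Q=[1/4,3/4]^d$, $\rho=2^{d+5}k$ and $r=2(d+1)\rho$. Lengths are measured in the maximum norm.

*Step 1: a long segment with few active subnetworks.* We show that, for any scores, there are a segment $I\subset Q$ of length at least $M^{-1/d}/8$ and a set $J$ of at most $r$ indices such that $A(x)\subset J$ on at least $15/16$ of $I$. The use of convexity here is familiar from shallow cuttings [10].

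The claim is clear if $M\le\rho$. Otherwise, let $F_i(t)$ be the set of points of $Q$ at which $i$ is among the first $t$ indices, and let $D_i$ be the convex hull of $F_i(\rho)$. Since $\sum_i|F_i(t)|=t|Q|$ for $t\le M$,

$$\sum_i\big(|D_i|-2^{d+4}|F_i(k)|\big)\ge\rho|Q|/2\ge2^{-d}.$$

We can therefore fix $i$ with $|D_i|\ge2^{-d}/M$ and $|F_i(k)|\le2^{-d-4}|D_i|$.

The convex set $D_i$ contains a segment $I_0$ of length at least $|D_i|^{1/d}/2$. For $z$ uniform in $D_i$, the segment $I=(I_0+z)/2$ lies in $D_i$ and has length at least $M^{-1/d}/8$. Each of its points has density at most $2^d/|D_i|$, so it lies in $F_i(k)$ with probability at most $1/16$. We choose $z$ such that at most $1/16$ of $I$ lies in $F_i(k)$.

The set where a given index is ranked behind $i$ is convex. So an index that is ahead of $i$ at a convex combination of points is ahead of $i$ at one of them. By Carathéodory's theorem, at most $(d+1)\rho$ indices are ahead of $i$ at any point of $D_i$. Let $J$ consist of the indices that are ahead of $i$ at an endpoint of $I$. At $x\in I\setminus F_i(k)$, all members of $A(x)$ are ahead of $i$, so they belong to $J$.

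*Step 2: a random function.* Let

$$n=\lfloor(4d\,64^d\epsilon)^{-1/2}\rfloor,\qquad p=\lceil C_1k^2s^3\lambda\rceil,$$

with $C_1=C_1(d)$ to be chosen. If $n<64p$, the theorem follows from $M\ge1$. We assume $n\ge64p$, so that $p\le1/\epsilon$. It then suffices to prove $M\ge(n/(64p))^d$.

In each of the $d$ directions, cut $\Omega$ into $n$ equal slabs. With independent uniform signs $\xi_R$, set

$$f=\frac1{d2^dn^2}\sum_{R\text{ a slab}}\xi_R\psi_R.$$

Then $f\in\mathcal K$ by (2.2), and $f$ is $C$-Lipschitz. We have $\psi\ge1/32$ on $[1/4,3/4]$. Hence the term of a slab has modulus at least $4\epsilon$ at the points of $Q$ in the middle half of that slab.

A *progression* is a sequence $z_t=z_0+th\in Q$, $0\le t<p$, such that, for some $j$, we have $h_j=|h|_\infty=1/n$ and $z_0$ lies in the middle half of a slab of direction $j$. Its points then lie in the middle halves of $p$ distinct slabs. Fix a progression and $y\in\mathbb R^p$, and condition on the signs of the other directions. The events $|f(z_t)-y_t|\le3\epsilon$ are independent, and each has probability at most $1/2$. By Hoeffding's inequality,

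$$\mathbb P\big(|f(z_t)-y_t|\le3\epsilon\text{ for at least }3p/4\text{ values of }t\big)\le e^{-p/8}.\tag{B.1}$$

*Step 3: counting.* Along a progression, a top-$k$ network with at most $r$ subnetworks becomes a network of the same kind in the single variable $t$. Write $e^{\ell_i(z_t)}=\beta_i\zeta_i^t$, and treat $\beta_i$, $\zeta_i$ and the weights as variables. There are at most $Crs^2$ of them.

The ranking at $t$ is determined by the signs of the polynomials $\beta_i\zeta_i^t-\beta_{i'}\zeta_{i'}^t$. Given the active set $A$ and the states of its units, $\Phi(z_t)-\theta$ has the sign of the polynomial

$$\sum_{i\in A}\beta_i\zeta_i^t\big(S_i(z_t)-\theta\big).$$

Including the arguments of the units, we have at most $p\big(r^2+2^{r+ks}(ks+7/\epsilon)\big)$ polynomials, of degree at most $p+s+1$. As in Proposition 2, we obtain a set $Y\subset\mathbb R^p$ that approximates within $\epsilon$ the values of every such network, wherever they have modulus at most $2$. The set $Y$ does not depend on the progression. Since $p\le1/\epsilon$, we have $\log_2\#Y\le Ck^2s^3\lambda$ with $C$ independent of $C_1$.

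A progression is described by $2d$ bounded parameters. By the Lipschitz bound, there is a fixed family of at most $\epsilon^{-C}$ progressions such that the values of $f$ along any progression are within $\epsilon$ of those along some member of the family. We apply (B.1) to every member and every $y\in Y$. For $C_1$ large, the union bound yields a choice of signs with the following property:

(P) No top-$k$ network with at most $r$ subnetworks of size at most $s$ is within $\epsilon$ of $f$ at $3p/4$ or more points of any progression.

*Step 4: conclusion.* Let $\Phi$ approximate this $f$ with accuracy $\epsilon$, and take $I$ and $J$ from Step 1. Suppose that $I$ has length at least $8p/n$, attained in direction $j$. Group the slabs of direction $j$ that $I$ crosses completely into runs of $p$ consecutive slabs, discarding any remainder. These runs contain at least half of $I$, so the middle halves of their slabs contain at least a quarter of $I$.

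This part of $I$ is swept out by translating one progression in each run. The inclusion $A(x)\subset J$ fails on at most a quarter of it. By averaging, some progression has $A(z_t)\subset J$ at $3p/4$ or more of its points. At those points, $\Phi$ agrees with the top-$k$ network formed from the indices in $J$ alone, which contradicts (P).

Hence $M^{-1/d}/8<8p/n$, that is, $M>(n/(64p))^d$. $\blacksquare$
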